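# When Can a Fair Demand Model Be Unbiased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can pursue fairness by constraining its price optimizer or by changing the demand model that the optimizer reads. The second route promises a model that can be reused as costs change, but it appears to require distorted forecasts. We determine when distortion is unavoidable. First, for arbitrary bounded value distributions, we characterize every pattern of who buys at which cost that an unbiased demand model can induce in a profit-maximizing seller. We then derive a closed-form necessary and sufficient condition for one unbiased model to deliver demand parity over a whole range of costs. The condition covers any number of groups when the model must be unbiased within each group, and two groups when it need only be unbiased overall. If it fails, no features or learning algorithm can succeed. If it holds and features reveal values, one fair unbiased model maximizes profit, welfare, and every group's demand at all costs simultaneously. For linear demand we compute the exact frontier.

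## 1. Introduction

In airlines, lending, and retail, pricing is often divided between a team that estimates demand and an engine that turns the estimates into prices. The same estimates serve many decisions, because the engine's marginal cost keeps changing. Input prices move, and when inventory is limited the relevant cost includes an opportunity cost that changes with every sale (Gallego and van Ryzin 1994).

Elmachtoub, Kim, and Tan (2026) ask where fairness belongs in this pipeline. They compare *Fair-Estimate-then-Optimize* (FEO), which alters the demand model, with *Estimate-then-Fair-Optimize* (EFO), which constrains the prices. They identify an advantage of each: FEO gives a model that can be reused by an untouched optimizer, while EFO keeps the model unbiased. Their FEO estimator is trained for one cost, and it obtains fairness by moving away from the best fit. A sales team that corrects this bias also removes the fairness.

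This paper asks whether the two advantages can be combined. *What can an unbiased demand model make a profit maximizer do? When can it secure fair access at every cost? What are the consequences for profit and welfare?*

We call a model unbiased if customers who receive a given predicted demand curve really have that demand curve. Such a model can influence prices only through which customers it pools. Our contributions are as follows.

1. We characterize all joint distributions of a customer's value and the highest cost at which she is served that unbiased models can generate (Theorem 1). No parametric form or regularity is assumed.
2. We give a closed-form test for the existence of an unbiased model that satisfies parity-wise demand fairness over a range of costs. When the test is passed, one model is optimal at every cost (Theorem 2).
3. We solve the two-group linear case (Corollary 1). Exact parity is attainable whenever costs stay below $1/\sqrt2$ times the lower choke price. If costs range up to that choke price, every unbiased model retains more than 58% of the worst-case demand gap of group-wise pricing.
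4. We show that the optimal model matches the welfare of a fully informed EFO seller and leaves consumers at least as much surplus (Corollary 2).
5. We bound the bias needed when the test fails, treat noisy features, and show that the test for overall unbiasedness does not extend to three groups (Propositions 1–3).

Our impossibility results hold for all features and all algorithms. Our existence results assume that the groups' demand curves are known and that features reveal values, exactly or approximately.

### 1.1. Related Literature

**Fairness in pricing.** Cohen, Elmachtoub, and Lei (2022) introduce demand fairness, and Kallus and Zhou (2021) study fairness in personalized pricing. Strack and Yang (2025) find the optimal prices when groups must face the same price distribution. These papers constrain the seller. Banerjee et al. (2024) design segmentations that spread consumer surplus fairly at a known cost. Elmachtoub et al. (2026) place the constraint in estimation, at a known cost and without requiring unbiasedness.

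**Fairness in machine learning.** Our notion of unbiasedness is calibration. Kleinberg, Mullainathan, and Raghavan (2017) and Chouldechova (2017) show that calibration conflicts with equal error rates outside degenerate cases. Theorem 2 is a counterpart for pricing, where both the feasible and the infeasible regions turn out to be substantial. The aim of making any downstream user fair comes from fair representation learning (Zemel et al. 2013).

**Market segmentation.** An unbiased model is a segmentation in the sense of Bergemann, Brooks, and Morris (2015), who characterize the attainable surpluses at one known cost. Cummings et al. (2020) allow noisy information about values. Yang (2022) and Arieli et al. (2025) optimize particular objectives when the cost is private.

Two papers are closest to ours. Bergemann, Heumann, and Wang (2026) derive a majorization constraint on inverse hazard rates and use segmentations in which customers of equal value are treated alike. This is essentially our condition (3) when the cutoff is a monotone function of the value, so the sufficiency argument in Theorem 2(a) is close to theirs. Fairness across pooled groups requires customers of equal value to be treated differently, and Proposition 3 shows that (3) is then insufficient in general.

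Deng et al. (2026) study the attainable expected surpluses with finitely many values and a known distribution over finitely many costs. As we understand it, they use piecewise equal-profit segments and a flow-type linear program. Our separation argument uses segments of this kind, and we claim no novelty for them. What Theorem 1 adds is a description of the entire allocation, for arbitrary distributions, by explicit inequalities with no auxiliary variables. Neither paper addresses fairness between groups, to our knowledge.

Finally, (3) has the form of Doob's maximal inequality. Within one regular segment, value and virtual value are related like the maximum and terminal value in the embedding of Azéma and Yor (1979); see also Rogers (1993). We use no results from that literature.

## 2. Modeling Framework

Section 2.1 describes the market, Section 2.2 the pricing pipeline, and Section 2.3 the fairness requirement. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

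### 2.1. Demand Model

A customer belongs to a group $G\in\{0,\dots,K-1\}$, and group $g$ has share $w_g>0$. She has a value $V\in[0,1]$ and buys at price $p$ if $V\ge p$. The normalized demand curves and their lower envelope are
$$D_g(p):=\mathbb P(V\ge p\mid G=g),\qquad \underline D(p):=\min_g D_g(p).$$

### 2.2. Pricing Pipeline

**Estimation stage.** A *model* assigns each customer a distribution $M$ on $[0,1]$, computed from her features and possibly from random numbers. We write $M(p):=M([p,1])$ for her predicted demand. Formally, a model is any random distribution $M$ defined jointly with $(G,V)$. It is

- *unbiased* if $\mathbb P(V\ge p\mid M)=M(p)$ for all $p$;
- *unbiased within groups* if $\mathbb P(V\ge p\mid M,G)=M(p)$ for all $p$.

A seller who correctly re-estimates demand from any customer score obtains an unbiased model. If the seller also uses the group label, the model is unbiased within groups.

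**Optimization stage.** A seller with cost $c\in(0,1]$ faces no fairness constraint. It posts $p_M(c)$, the smallest maximizer of $(p-c)M(p)$ over $p\in[c,1]$, which exists by upper semicontinuity. Define the customer's *cutoff* by
$$\Phi:=\varphi_M(V),\qquad \varphi_M(v):=\sup\{c\in(0,1]:p_M(c)\le v\},\qquad \sup\emptyset:=0 .$$
It plays the role of the ironed virtual value, or marginal revenue, truncated at zero (Myerson 1981, Bulow and Roberts 1989).

Let $Q_g(c)$ be the fraction of group $g$ that actually buys at cost $c$. Let $\mathcal R(c)$, $\mathcal S(c)$, and $\mathcal W(c)$ be the true profit, consumer surplus, and social welfare. The following lemma records standard facts.

**Lemma 1.** *Under any model, $\Phi\le V$, and a customer buys at cost $c\in(0,1]$ if and only if $\Phi\ge c$. Hence $Q_g(c)=\mathbb P(\Phi\ge c\mid G=g)$ and $\mathcal W(c)=\mathbb E[V-c;\Phi\ge c]$. If the model is unbiased, then*
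$$\mathcal R(c)=\sum_g w_g\int_c^1Q_g(t)\,dt,\qquad \mathcal S(c)=\mathbb E[V-\Phi;\Phi\ge c].$$

For a model that is unbiased within groups, the lemma applies to each group separately. Equal demand at all costs then forces equal profit per customer. This is the source of the tension, since an accurately informed seller earns at least the uniform-price profit from each group.

### 2.3. Fairness Criteria

We study parity-wise demand fairness. Price parity and Rawlsian demand fairness have evident unbiased solutions: reporting the population curve for everyone equalizes prices, and reporting values exactly maximizes every group's demand.

Fix a cost range $C=(c_L,c_H]\subseteq(0,1]$. Fix also a continuous function $H(c,q)\ge q$ that is nondecreasing in $q$. A model is *fair* if
$$\max_g Q_g(c)\le H\Big(c,\min_g Q_g(c)\Big)\qquad\text{for all }c\in C. \tag{1}$$
The choice $H=q+\delta$ bounds the demand gap by $\delta$, and we call it *$\delta$-parity*. The choice $H=5q/4$ is the four-fifths rule. If $\Delta(c)$ is the gap without intervention, then $H=q+(1-\alpha)\Delta(c)$ imposes the fairness level $\alpha$ of Elmachtoub et al. (2026) at every cost in $C$.

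## 3. Theoretical Analysis

We first characterize what unbiased models can implement and then impose fairness. The proofs are in the Appendix.

### 3.1. Outcomes of Unbiased Models

Let $T:=\{(v,\varphi):0\le\varphi\le v\le1\}$. A probability measure on $T$ is *attainable* if it is the law of $(V,\Phi)$ under some unbiased model. By Lemma 1, this law determines total demand, profit, consumer surplus, and welfare at every cost.

Let $\mathcal U$ be the set of nonnegative, nondecreasing, convex, piecewise linear functions on $[0,\infty)$ with finitely many pieces. All derivatives are right derivatives. A *ladder* consists of costs $0=c_0<\dots<c_N=1$ and functions $u_0\le u_1\le\dots\le u_N$ in $\mathcal U$. It defines a function $U$ by $U(v,0)=u_0(v)$ and $U(v,\varphi)=u_j(v)$ for $c_{j-1}<\varphi\le c_j$.

**Theorem 1.** *Let $(V,\Phi)$ have law $\mu$ on $T$.*

*(a) The law $\mu$ is attainable if and only if*
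$$\mathbb E\big[(V-\Phi)\,\partial_vU(V,\Phi)\big]\le\mathbb E\big[U(V,\Phi)\big]\qquad\text{for every ladder }U. \tag{2}$$

*(b) Suppose that the restriction of $\mu$ to $\{\varphi<v\}$ is concentrated on a set that is totally ordered coordinatewise. Then $\mu$ is attainable if and only if*
$$\mathbb E[\Phi-p;\,V\ge p]\ge0\qquad\text{for every }p\in[0,1]. \tag{3}$$

Condition (3) is the case $U=(v-p)^+$ of (2), so it is always necessary. To interpret it, note that a seller turns away a customer whose value exceeds the cost only if she is pooled with enough customers of higher value. Condition (3) says that enough such customers exist. The other ladders account for timing. Once a falling cost has led the seller to cut the price in a pool, that pool can no longer be used to exclude anyone whose value is above the new price.

### 3.2. Parity-wise Demand Fairness

Define, with $\inf\emptyset=\infty$,
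$$J(t):=\min\Big\{1,\ \inf_{c\in C,\ c\le t}H\big(c,\underline D(c)\big)\Big\},\qquad Q_g^*(t):=\min\{D_g(t),J(t)\},$$
and
$$B_g(p):=\int_0^1\min\{Q_g^*(t),D_g(p)\}\,dt-p\,D_g(p). \tag{4}$$
These functions depend only on the group demand curves and the fairness requirement.

**Theorem 2.**

*(a) For any $K$, a fair model that is unbiased within groups exists if and only if $B_g(p)\ge0$ for all $g$ and all $p\in[0,1]$.*

*(b) For $K=2$, a fair unbiased model exists if and only if $\sum_g w_gB_g(p)\ge0$ for all $p\in[0,1]$. This condition is necessary for every $K$.*

*(c) Whenever a model exists in (a), or in (b) with $K=2$, it can be chosen to sell, at every cost $c$, to the fraction $Q_g^*(c)$ of group $g$ with the highest values. Among all fair unbiased models, this one maximizes profit, social welfare, and every group's demand at every cost.*

The condition in (a) has a direct meaning. The integral in (4) equals $\min_c\{cD_g(p)+\int_c^1Q_g^*\}$. Thus $B_g\ge0$ says that, at every cost, the profit implied by the largest fair demand schedule is at least the profit from a uniform price for group $g$. Part (b) says that if the seller does not see the group label, a deficit in one group can be offset by a surplus in the other, but only at the same price $p$.

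**Example.** Take two equally large groups and require exact parity on $(0,1]$. In each group a fraction $a$ has value $1$. The rest have value $0$ in group 0 and $1/2$ in group 1. The binding price is $1/2$, where $B_0=a/2$ and $B_1=a-1/2$. A fair model can be unbiased within groups exactly when $a\ge1/2$, and unbiased exactly when $a\ge1/3$.

For linear demand the two notions have the same frontier. Normalize the higher choke price to $1$ and let $r\in(0,1)$ be the lower one. Pricing each group on its own demand curve gives the gap $\Delta(c)=c(1-r)/(2r)$ for $c\le r$.

**Corollary 1.** *Let $D_0(p)=(1-p/r)^+$, $D_1(p)=1-p$, and $C=(0,c_H]$ with $c_H\le r$. Require the demand gap to be at most $\delta+(1-\alpha)\Delta(c)$ on $C$, where $\delta\ge0$ and $\alpha\in[0,1]$. Put*
$$\rho:=\frac{2r}{1+r+\alpha(1-r)},\qquad s:=\sqrt{2-\rho}.$$
*For any group shares, a fair unbiased model exists if and only if*
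$$\delta\ \ge\ \frac{s+1}{s+2}\Big(\frac{s\,c_H}{\rho}-1\Big). \tag{5}$$
*In that case the model can be taken unbiased within groups.*

With $\delta=0$, fairness level $\alpha$ is attainable exactly when $c_H\le\rho/\sqrt{2-\rho}$. For exact parity the threshold is $r/\sqrt{2-r}$, which exceeds $r/\sqrt2$. Fairness therefore requires no bias over a wide range of costs.

If instead $c_H=r$, the smallest attainable worst-case gap is
$$\frac{1-r}{2+\sqrt{2-r}},$$
compared with $(1-r)/2$ under group-wise pricing. The fraction of the gap that can be removed lies between $1/3$ and $\sqrt2-1$, however informative the features are.

### 3.3. Unbiased FEO vs. EFO

We compare the model of Theorem 2(c) with an EFO seller who has the same information. This seller observes $(G,V)$, knows $c\in C$, and chooses possibly randomized prices of at least $c$. It maximizes profit subject to (1) at that cost alone.

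**Corollary 2.** *Suppose $H$ does not depend on $c$ and the model of Theorem 2(c) exists. For every $c\in C$, we have $\mathcal W^{\mathrm{FEO}}(c)=\mathcal W^{\mathrm{EFO}}(c)$ and*
$$\mathcal S^{\mathrm{FEO}}(c)-\mathcal S^{\mathrm{EFO}}(c)=\mathcal R^{\mathrm{EFO}}(c)-\mathcal R^{\mathrm{FEO}}(c)=\sum_gw_g\int_c^1\Big(\min\{D_g(t),Q_g^*(c)\}-Q_g^*(t)\Big)dt\ \ge\ 0 .$$

Here, moving fairness into an unbiased and reusable model loses no welfare. Its only effect is a transfer from the seller to consumers. Elmachtoub et al. (2026, Corollary 2) find that EFO is better for consumers under demand fairness, in their least-squares setting with balanced groups. That ranking depends on the estimator and the available information, and is not inherent in the stage at which fairness is imposed.

## 4. Extensions

We now relax exact unbiasedness (Section 4.1) and exact knowledge of values (Section 4.2), and examine more than two pooled groups (Section 4.3).

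### 4.1. Biased Models

Define the *bias* of a model as $\varepsilon:=\mathbb E\big[\sup_p|M(p)-\mathbb P(V\ge p\mid M)|\big]$. Define $\varepsilon_g$ in the same way, conditionally on $G=g$.

**Proposition 1.** *Every fair model satisfies $\varepsilon\ge-\frac12\sum_gw_gB_g(p)$ and $\varepsilon_g\ge-\frac12B_g(p)$ for all $p$ and $g$.*

When the test in Theorem 2 fails, every fair model therefore has a bias bounded away from zero, regardless of the sample size.

### 4.2. Noisy Features

Suppose the features reveal the group and a proxy $Y$ with $|Y-V|\le\eta$, where $\eta>0$.

**Proposition 2.** *Consider $\delta$-parity. Suppose each $D_g$ is $L$-Lipschitz on $[0,\infty)$ and $B_g\ge0$ for all $g$. Then some model that uses only $(G,Y)$ and random numbers is exactly unbiased within groups and has demand gap at most $\delta+2\sqrt{8L\eta}$ at every cost in $[c_L+\sqrt{8\eta/L},\,c_H]$.*

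### 4.3. Three or More Groups

For $K\ge3$, the condition in Theorem 2(a) is sufficient for a fair unbiased model, and the condition in Theorem 2(b) is necessary. The latter is no longer sufficient.

**Proposition 3.** *There is a market with three groups in which, for exact parity on $(0,1]$, we have $\sum_gw_gB_g(p)\ge0$ for all $p$, but no fair unbiased model exists. In particular, (3) does not imply (2).*

## 5. Conclusion

A demand model can be fair, reusable, and unbiased at the same time, but only within limits set by the groups' demand curves. We characterized all outcomes of unbiased models and derived these limits in closed form. Within them, and with features that reveal values, one model is optimal at all costs. Outside them, the seller must accept biased forecasts or constrain its optimizer.

Two questions remain open. For three or more pooled groups, Theorem 1 determines feasibility, but we have no closed-form test. For coarse features, our impossibility results still apply, but the exact frontier will depend on the features.

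## Appendix. Proofs

### Proof of Lemma 1

Fix $M$. For $c\in[0,1]$ let $\pi_M(c):=\max_{p\in[0,1]}(p-c)M(p)$. Prices below $c$ earn at most zero, so $p_M(c)$ attains this maximum when $c>0$.

The function $p_M$ is nondecreasing. Suppose $c<c'$ but $p':=p_M(c')<p:=p_M(c)$. Since $p$ is the smallest maximizer at $c$, we have $(p-c)M(p)>(p'-c)M(p')$. Also $(p'-c')M(p')\ge(p-c')M(p)$. Adding these gives $(c'-c)(M(p)-M(p'))>0$, a contradiction.

It is also left-continuous. Let $c_n\uparrow c$ and $p^-:=\lim p_M(c_n)\in[c,p_M(c)]$. Left-continuity of $M(\cdot)$ gives $(p^--c)M(p^-)=\lim\pi_M(c_n)\ge\pi_M(c)$, so $p^-=p_M(c)$.

Hence, for $c>0$, we have $\varphi_M(v)\ge c$ if and only if $p_M(c)\le v$. Since $p_M(c)\ge c$, we also have $\varphi_M(v)\le v$. This proves the claims for arbitrary models.

The function $\pi_M$ is convex and continuous, vanishes at $1$, and has subgradient $-M(p_M(t))$ at $t$. If $V$ has law $M$, it follows that
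$$\pi_M(c)=\int_c^1M(p_M(t))\,dt=\mathbb E(\varphi_M(V)-c)^+\qquad(0\le c\le1). \tag{6}$$
For an unbiased model, averaging (6) over $M$ gives the formula for $\mathcal R$. The formula for $\mathcal S$ follows from $\mathcal S=\mathcal W-\mathcal R$. ∎

### Proof of Theorem 1

For $u\in\mathcal U$ let $\mathcal Lu(v,\varphi):=u(v)-(v-\varphi)u'(v)$. This is the tangent to $u$ at $v$, evaluated at $\varphi$. Define $\mathcal LU$ likewise, so that (2) reads $\int\mathcal LU\,d\mu\ge0$.

Every $u\in\mathcal U$ is a nonnegative combination of the constant $1$ and hinges $(v-p)^+$ with $p\ge0$. For a hinge, $\mathcal Lu=(\varphi-p)\mathbf 1\{v\ge p\}$.

Let $\mu_M$ be the law of $(V,\varphi_M(V))$ when $V$ has law $M$. The attainable laws are exactly the mixtures of the $\mu_M$.

**Step 1: Necessity of (2).** It suffices to treat $\mu=\mu_M$. We use three facts.

(i) $\Phi$ is a nondecreasing function of $V$. This is immediate from the definition.

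(ii) Condition (3) holds. Put $c=\varphi_M(p)$. By (i), $\Phi\ge c$ on $\{V\ge p\}$ and $\Phi\le c$ elsewhere. By (6),
$$\mathbb E[\Phi-c;V\ge p]=\pi_M(c)\ge(p-c)M(p),$$
which rearranges to (3).

(iii) If $c\ge0$ and $\mathbb P(\Phi>c)>0$, then $V\ge\mathbb E[\Phi\mid\Phi>c]$ on $\{\Phi>c\}$. Indeed, for $t>0$ with $\mathbb P(\Phi\ge t)>0$, (6) gives
$$\mathbb E[\Phi\mid\Phi\ge t]=t+\frac{\pi_M(t)}{M(p_M(t))}=p_M(t).$$
This is at most $V$ on $\{\Phi\ge t\}$. Now let $t\downarrow c$.

Fix a ladder. Put $A_j=\{\Phi>c_j\}$, $P_j=\mathbb P(A_j)$, and $x_j=\mathbb E[\Phi\mid A_j]$. Put $E_0=\{\Phi=0\}$ and $E_j=A_{j-1}\setminus A_j$ for $j\ge1$. Set $P_{-1}=0$, and read any term with a zero factor $P_j$ as zero. We claim that for all $u\in\mathcal U$ and $0\le j\le N$,
$$\mathbb E[\mathcal Lu;E_j]\ \ge\ P_{j-1}u(x_{j-1})-P_ju(x_j). \tag{7}$$
This is clear for $u=1$, so let $u=(v-p)^+$.

Suppose first that $P_{j-1}>0$ and $p\le x_{j-1}$. By (iii), $V\ge p$ on $E_j$. The left side of (7) is then $P_{j-1}(x_{j-1}-p)-P_j(x_j-p)$, and (7) follows.

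Otherwise the right side of (7) is $-P_j(x_j-p)^+$. If $E_j\cap\{V\ge p\}$ is null, the left side is zero and (7) holds. If it is not null, then $V\ge p$ on $A_j$ by (i). Moreover, if $j\ge1$, then $P_{j-1}>0$ and $p>x_{j-1}>c_{j-1}$, so $\Phi<p$ outside $E_j\cup A_j$. If $j=0$, that union is the whole space. By (ii),
$$0\le\mathbb E[\Phi-p;V\ge p]\le\mathbb E[\mathcal Lu;E_j]+P_j(x_j-p),$$
which again gives (7).

Apply (7) to $u_j$ and sum over $j$. Since $P_N=0$,
$$\mathbb E[\mathcal LU]\ \ge\ \sum_{j=0}^{N-1}P_j\big(u_{j+1}(x_j)-u_j(x_j)\big)\ \ge\ 0 .$$

**Step 2: The attainable laws form a weakly compact convex set.** The space of mixing distributions over $M$ is weakly compact and convex. It therefore suffices to show that $M\mapsto\mu_M$ is weakly continuous.

If $M$ and $M'$ have Lévy distance less than $\eta$, then $M'(p-\eta)\ge M(p)-\eta$. Lowering an optimal price by $\eta$, but not below $c$, shows that $\pi_{M'}\ge\pi_M-2\eta$. The same holds with $M$ and $M'$ exchanged.

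So if $M_n\to M$, then (6) gives $\mathbb E(\Phi_n-c)^+\to\mathbb E(\Phi-c)^+$ for all $c\in[0,1]$. Hinges and constants span a dense subspace of $C[0,1]$, so $\Phi_n\to\Phi$ in law. By (i), the joint distribution function of $\mu_M$ is the minimum of its two marginal distribution functions. Hence $\mu_{M_n}\to\mu_M$.

**Step 3: Sufficiency of (2).** Suppose $\mu$ is not attainable. By Step 2 and the separation theorem, after subtracting a constant, there is a continuous $f$ on $T$ with
$$\int f\,d\mu<0\le\int f\,d\mu_M\qquad\text{for all }M .$$
We construct ladders with $\mathcal LU\le f+o(1)$ uniformly on $T$. These eventually violate (2).

Fix the grid $\{0,1/n,\dots,1\}$. A *chain* $\gamma$ is a possibly empty sequence of grid pairs $(v_1,\varphi_1),\dots,(v_k,\varphi_k)$ with
$$v_1>\dots>v_k,\qquad\varphi_1\ge\dots\ge\varphi_k,\qquad\varphi_i<v_i .$$
There are finitely many chains. For $p\ge v_1$ put $v_0=\varphi_0=p$, $m_{-1}=0$, $m_0=1$, and
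$$m_i=m_{i-1}\frac{v_{i-1}-\varphi_i}{v_i-\varphi_i}\quad(1\le i\le k),\qquad \Lambda_\gamma(p):=-\sum_{i=1}^k(m_i-m_{i-1})f(v_i,\varphi_i).$$
The function $\Lambda_\gamma$ is affine in $p$. For the empty chain it is zero for all $p\ge0$.

Suppose $p\le1$, and either $\gamma$ is empty or $v_1<p$. Let $M$ be supported on $v_0,\dots,v_k$ with $M(v_i)=m_i/m_k$. The recursion for $m_i$ gives
$$(v_i-c)\,m_i=\sum_{l=0}^i(m_l-m_{l-1})(\varphi_l-c).$$
For $0<c\le p$, the smallest optimal price is therefore $v_i$, where $i$ is the largest index with $\varphi_i\ge c$. For $c>p$ nobody buys. Thus $\varphi_M(v_i)=\varphi_i$ for all $i$, and
$$0\le m_k\int f\,d\mu_M=f(p,p)-\Lambda_\gamma(p). \tag{8}$$

For a grid cost $c$ and $p\ge0$, define
$$u^c(p):=\max\{\Lambda_\gamma(p):\ \gamma\text{ is empty, or }\varphi_1\le c\text{ and }v_1\le p\}.$$
If $v_1=p$, then $m_1=1$, and deleting the first pair of $\gamma$ leaves $\Lambda_\gamma(p)$ unchanged. So the maximum is always attained by a chain that is empty or has $v_1<p$. This has three consequences.

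*First, $u^c\in\mathcal U$.* On each closed grid cell, and on $[1,\infty)$, the function $u^c$ is the maximum of a fixed finite family of affine functions. When $p$ passes a grid point the family grows, while the value at that point is unchanged. Hence the slope cannot decrease there, and $u^c$ is convex. It vanishes on $[0,1/n]$, so it is nonnegative and nondecreasing. Clearly $u^c$ is also nondecreasing in $c$.

*Second, $u^c(p)\le f(p,p)$ for all $p\in[0,1]$.* This follows from (8).

*Third, $\mathcal Lu^c(v,c)\le f(v,c)$ for all grid points $v>c$.* Take a chain attaining $u^c(v)$ that is empty or has $v_1<v$, and prepend $(v,c)$ to it. For $p\ge v$ the new chain shows that
$$u^c(p)\ \ge\ \frac{p-c}{v-c}\,u^c(v)-\frac{p-v}{v-c}\,f(v,c),$$
with equality at $p=v$. Comparing right derivatives at $v$ proves the claim.

Let $U$ be the ladder with $c_j=j/n$ and $u_j=u^{c_j}$. Given $(v,\varphi)\in T$, round $\varphi$ up to a grid point $c$, and round $v$ down to a grid point $\underline v$. If $c<\underline v$, monotonicity and then convexity of $u^c$ give
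$$\mathcal LU(v,\varphi)\le\mathcal Lu^c(v,c)\le\mathcal Lu^c(\underline v,c)\le f(\underline v,c).$$
If $c\ge\underline v$, then $v-\varphi<2/n$ and $\mathcal LU(v,\varphi)\le u^c(v)\le f(v,v)$.

In both cases $\mathcal LU(v,\varphi)$ is at most the value of $f$ at a point of $T$ within $2/n$ of $(v,\varphi)$ in each coordinate. By uniform continuity, $\int\mathcal LU\,d\mu<0$ for large $n$. This proves (a).

**Step 4: Proof of (b).** Assume (3), so that $\int\mathcal Ly\,d\mu\ge0$ for every $y\in\mathcal U$. Given a ladder $U$, it suffices to find $y\in\mathcal U$ with $\mathcal Ly\le\mathcal LU$ almost everywhere under $\mu$.

Let $\Gamma\subset\{\varphi<v\}$ be the totally ordered set. Call $\{\varphi=0\}$ strip $0$ and $\{c_{j-1}<\varphi\le c_j\}$ strip $j$. Put $t_0=0$ and
$$t_{j+1}:=\inf\{v:(v,\varphi)\in\Gamma,\ \varphi>c_j\}\qquad(0\le j\le N),$$
with $t_{j+1}=1$ if the set is empty. The $t_j$ are nondecreasing, and $t_{j+1}\ge c_j$. By the total order, a point of $\Gamma$ in strip $j$ has $t_j\le v\le t_{j+1}$. A diagonal point in strip $j$ has $v\le c_j\le t_{j+1}$.

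Let $y_0=u_0$. For $j\ge1$, let $y_j$ be the continuous function that equals $y_{j-1}$ on $[0,t_j]$ and satisfies
$$y_j'(v)=\max\{y_{j-1}'(t_j),\,u_j'(v)\}\qquad\text{for }v\ge t_j .$$
Then $y_j\in\mathcal U$. We show by induction that $y_j\le u_j$. Let $\tau\in[t_j,\infty]$ be the first point at or after $t_j$ where $u_j'\ge y_{j-1}'(t_j)$. Up to $\tau$, the function $y_j$ equals $y_{j-1}$ or a tangent to it, so $y_j\le y_{j-1}\le u_{j-1}\le u_j$. Beyond $\tau$ it is parallel to $u_j$.

Take $y=y_N$. The steps after step $j$ change no value on $[0,t_{j+1}]$ and lower no right derivative there. Hence $y\le u_j$ on $[0,t_{j+1}]$, and $y'\ge u_j'$ on $[t_j,t_{j+1}]$. It follows that $\mathcal Ly\le\mathcal LU$ both on $\Gamma$ and on the diagonal. ∎

### Proof of Theorem 2

**Necessity.** Consider any fair model. By Lemma 1, each $Q_g$ is nonincreasing and at most $D_g$. For $c\in C$ and $t\ge c$, (1) gives $Q_g(t)\le Q_g(c)\le H(c,\underline D(c))$. Hence $Q_g\le Q_g^*$ on $(0,1]$, and
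$$\mathbb E[\Phi-p;V\ge p\mid G=g]=\int_0^1\mathbb P(\Phi\ge t,V\ge p\mid G=g)\,dt-pD_g(p)\le B_g(p). \tag{9}$$
If the model is unbiased within groups, the left side is nonnegative by (3). If it is unbiased, the average of the left side with weights $w_g$ is nonnegative. This proves necessity in (a) and (b).

**The candidate allocation.** The function $J$ is nonincreasing, with $J(0)=1$. It is left-continuous because $c\mapsto H(c,\underline D(c))$ is left-continuous and $C$ is open on the left. Also $J\ge\underline D$, because $H(c,\underline D(c))\ge\underline D(c)\ge\underline D(t)$ for $c\le t$.

For $z\in(0,1)$ define
$$v_g(z):=\max\{t\in[0,1]:D_g(t)\ge z\},\qquad\psi(z):=\max\{t\in[0,1]:J(t)\ge z\}.$$
These functions are nonincreasing, and $\psi\ge\min_gv_g$. Let $Z$ be uniform on $(0,1)$ and independent of $G$, and put
$$V=v_G(Z),\qquad\Phi^*=\min\{V,\psi(Z)\}.$$
In group $g$, we have $V\ge t$ if and only if $Z\le D_g(t)$, and $\Phi^*\ge t$ if and only if $Z\le Q_g^*(t)$. So $(G,V)$ has the correct law, and (9) holds with equality for $\Phi^*$.

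The allocation satisfies (1). Indeed, for $c\in C$ we have $\min_gQ_g^*(c)=\underline D(c)$ and $\max_gQ_g^*(c)\le J(c)\le H(c,\underline D(c))$.

**Sufficiency in (a).** Within each group, both $V$ and $\Phi^*$ are nonincreasing in $Z$, so their law lies on a totally ordered set. If $B_g\ge0$, this law satisfies (3) and is attainable by Theorem 1(b). Use the resulting model in each group.

**Sufficiency in (b).** Let $K=2$. If $\Phi^*<V$, then $v_G(Z)>\psi(Z)\ge\min_gv_g(Z)$. Since there are only two groups, $V=\max_gv_g(Z)$. Thus every off-diagonal point lies in
$$\big\{\big(\max_gv_g(z),\,\psi(z)\big):z\in(0,1)\big\},$$
which is totally ordered. If $\sum_gw_gB_g\ge0$, the law of $(V,\Phi^*)$ satisfies (3). By Theorem 1(b), it is the law of $(V,\varphi_M(V))$ under some unbiased model.

To attach the groups, draw $(G,V,\Phi^*)$ as above. Then draw $M$ from its conditional law in that model, given that the value and cutoff equal $(V,\Phi^*)$. The law of $(V,M)$ is preserved, so the model is unbiased. Moreover $\varphi_M(V)=\Phi^*$ almost surely, so the model is fair.

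**Part (c).** We have shown that $Q_g\le Q_g^*$ for every fair model. Optimality for profit then follows from Lemma 1. For welfare, any allocation that serves a fraction $q\le Q_g^*(c)$ of group $g$ generates, per member of that group, at most
$$\int_0^q(v_g(z)-c)\,dz\le\int_0^{Q_g^*(c)}(v_g(z)-c)\,dz. \tag{10}$$
The inequality holds because $v_g(z)\ge c$ for $z\le D_g(c)$. The candidate allocation attains the right side. ∎

### Proof of Corollary 1

We have $r\le\rho<1$ and
$$J(t)=\min\{1,\ 1+\delta-\min(t,c_H)/\rho\}.$$
Since $Q_0^*=D_0$, we get $B_0(p)=\int_p^1D_0$. This is nonnegative and vanishes for $p\ge r$.

Put $a:=1+\delta-c_H/\rho\ge0$ and $k:=1-\rho-\rho\delta$. Then $\psi(z)=1$ for $z\le a$ and $\psi(z)=\rho(1+\delta-z)$ for $z>a$. Since $v_1(z)=1-z$, equality in (9) gives
$$B_1(1-q)=\frac{q^2}2-\int_{\min(a,q)}^q\big(k-(1-\rho)z\big)^+dz .$$
This is nonnegative for $q\le a$. For $q>a$, its derivative has the sign of $q-k/s^2$. So $B_1\ge0$ if $a\ge k/s^2$.

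If $a<k/s^2$, then $k>0$, and the minimum over $q\ge a$ occurs at $q^*=k/s^2<1$. Its value is
$$-\frac{k^2}{2s^2}+ka-\frac{s^2-1}2a^2=\frac{s^2-1}{2}\Big(a-\frac k{s(s+1)}\Big)\Big(\frac k{s(s-1)}-a\Big),$$
and the last factor is positive. In all cases, therefore, $B_1\ge0$ on $[0,1]$ if and only if $s(s+1)a\ge k$. Substituting $k=s^2-1-(2-s^2)\delta$ and the definition of $a$ turns this inequality into (5).

If (5) holds, Theorem 2(a) gives the model. If it fails, $B_1$ is negative at the price
$$1-q^*=\frac{1+\rho\delta}{2-\rho}\ge\frac1{2-\rho}\ge\rho\ge r .$$
At this price $B_0=0$, so Theorem 2(b) rules out every fair unbiased model. ∎

### Proof of Corollary 2

Since $H$ does not depend on $c$, we have $Q_g^*(c)=\min\{D_g(c),H(\underline D(c))\}$ for $c\in C$. Any fair policy with prices at least $c$ serves at most this fraction of group $g$. By (10), its welfare, and hence its profit, is at most $\mathcal W^{\mathrm{FEO}}(c)$.

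The EFO seller attains this profit by charging $V$ to customers with $Z\le Q_G^*(c)$ and pricing out the rest. So every EFO optimum has $\mathcal R^{\mathrm{EFO}}=\mathcal W^{\mathrm{EFO}}=\mathcal W^{\mathrm{FEO}}$ and $\mathcal S^{\mathrm{EFO}}=0$. By Lemma 1,
$$\mathcal S^{\mathrm{FEO}}(c)=\int_c^1\big[\mathbb P(V\ge t,\Phi^*\ge c)-\mathbb P(\Phi^*\ge t)\big]dt,$$
which is the stated expression. ∎

### Proof of Proposition 1

By Lemma 1,
$$\mathbb E[\Phi-p;V\ge p\mid M]=\int_0^1\mathbb P\big(V\ge\max\{p_M(t),p\}\mid M\big)\,dt-p\,\mathbb P(V\ge p\mid M).$$
Replace each true probability on the right by the one that $M$ predicts. The result is nonnegative by fact (ii) in the proof of Theorem 1. The replacement changes the expression by at most $2\sup_x|M(x)-\mathbb P(V\ge x\mid M)|$. Hence $\mathbb E[\Phi-p;V\ge p]\ge-2\varepsilon$.

Inequality (9) holds for every fair model, so $\sum_gw_gB_g(p)\ge-2\varepsilon$. Conditioning on $G=g$ throughout gives the second claim. ∎

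### Proof of Proposition 2

Let $Z$ be the rank of $Y$ from the top within its group, with ties broken at random. Then $Z$ is uniform given $G$. Since $|Y-V|\le\eta$, the quantile functions of $Y$ and $V$ in each group differ by at most $\eta$. So $\tilde V:=v_G(Z)$ has the same law as $V$ in each group, and $|\tilde V-V|\le2\eta$.

Apply the model constructed for Theorem 2(a) to $(G,\tilde V)$, and call its output $M^*$. Report the conditional law $M$ of $V$ given $(M^*,G)$. By the tower property, this model is unbiased within groups.

Given $(M^*,G)$, the variables $\tilde V$ and $V$ have laws $M^*$ and $M$ and differ by at most $2\eta$. Lowering a price by $2\eta$ retains every buyer when we pass from one to the other, so $|\pi_M-\pi_{M^*}|\le2\eta$. Extend $Q_g$ and $Q_g^*$ by zero beyond $1$. By (6), their integrals over any interval in $[0,\infty)$ differ by at most $4\eta$.

The function $Q_g$ is nonincreasing, and $Q_g^*$ is $L$-Lipschitz on $(c_L,\infty)$. For $h=\sqrt{8\eta/L}$ and $c\ge c_L+h$,
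$$Q_g(c)\le\frac1h\int_{c-h}^cQ_g(t)\,dt\le Q_g^*(c)+\frac{Lh}2+\frac{4\eta}h=Q_g^*(c)+\sqrt{8L\eta}.$$
Averaging over $[c,c+h]$ gives the matching lower bound. The schedules $Q_g^*$ differ by at most $\delta$ on $C$, and the claim follows. ∎

### Proof of Proposition 3

Measure money in units of $1/4$, so that values and costs lie in $[0,4]$. The values in the three groups are as follows.

| Group | Share | Top quarter | Middle half | Bottom quarter |
|---|---|---|---|---|
| 0 | 1/7 | 4 | 1 | 0 |
| 1 | 5/7 | 4 | 2 | 0 |
| 2 | 1/7 | 4 | 3 | 3 |

Under exact parity at all costs, $\Phi^*$ equals $4$, $1$, and $0$ on the three blocks. The function $\sum_gw_gB_g(p)=\mathbb E[\Phi^*-p;V\ge p]$ is positive at $p=0$ and nonincreasing on each interval $(i-1,i]$. Its values at $p=1,2,3,4$ are
$$\tfrac34-\tfrac1{28}>0,\qquad\tfrac12-\tfrac37-\tfrac1{14}=0,\qquad\tfrac14-\tfrac17-\tfrac3{28}=0,\qquad0 .$$
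So it is nonnegative everywhere.

Now suppose a fair unbiased model exists. By (3) at $p=4$, we have $\Phi=4$ whenever $V=4$. All other customers in group 0 have $\Phi\le1$. Exact parity means that $\Phi$ has the same law in every group. Hence $\Phi\le1$ whenever $V<4$, and $\theta:=\mathbb P(0<\Phi\le1\mid G=g)$ does not depend on $g$.

Take the ladder with $N=1$ and
$$u_0(v)=(v-3)^+,\qquad u_1(v)=\max\{\tfrac12(v-2)^+,\ v-3\}.$$
Then $\mathcal LU$ takes the following values:

- $1$ when $V=4$;
- $-3$ when $V=3$ and $\Phi=0$;
- $(\Phi-2)/2\le-\tfrac12$ when $V\in\{2,3\}$ and $\Phi>0$;
- $0$ otherwise.

Therefore
$$\mathbb E[\mathcal LU]\le\frac14-\frac57\cdot\frac\theta2-\frac17\Big(\frac\theta2+3\Big(\frac34-\theta\Big)\Big)=-\frac1{14},$$
which contradicts Theorem 1(a). The same computation applies to the law of $(V,\Phi^*)$, which thus satisfies (3) but violates (2). ∎
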